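# A Sharp Variation Bound for Price-Based Nash Bandwidth Allocation under Arbitrary Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yaïche, Mazumdar and Rosenberg proved that a distributed price iteration converges to the Nash bargaining allocation when the set of connections is fixed. We strengthen their theorem to a bound on the whole trajectory, valid while connections arrive and depart at arbitrary times. Suppose that budgets are equal, no rates are reserved, prices start at zero, and step sizes stay a fixed fraction below the usual stability limit. If each connection stays at most $T$ iterations, the squared 2-variation of its log-rate is $O(\log^2T)$ on average, in every network. Sources can therefore follow the iteration within a factor $1-\varepsilon$ using $O(\varepsilon^{-2}\log^2T)$ rate changes each on average. This order is attained for small $\varepsilon$ and $T\ge\varepsilon^{-40}$. Weighted versions cover general budgets, minimum rates and initial prices, and further bounds cover unbounded stays and fixed feedback delays. We also determine the cost of giving every connection a fraction $1-\varepsilon$ of its exact Nash share at all times. For small $\varepsilon$ and at most $n$ simultaneous connections with equal budgets and no reservations, the worst-case cost is $\Theta(\min\{n,\varepsilon^{-2}\log^2(2+\varepsilon^2n)\})$ rate changes per connection.

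**Index Terms**—Bandwidth allocation, dynamic fair division, Nash bargaining solution, pricing, variation inequality.

## I. INTRODUCTION

Elastic connections share whatever capacity a network has available, so every arrival or departure alters the fair share of the others. Links are coupled through routes, and one arrival may lower some shares and raise others far away. A rate control algorithm is seldom given time to settle before the next event.

Three questions follow: 1) how often must rates change if every connection is to stay close to its fair share; 2) how much more fluctuation is caused by the transients of a distributed algorithm; and 3) how do the answers depend on budgets and minimum rates? We study these questions for the Nash bargaining solution (NBS).

Our starting point is the work of Yaïche, Mazumdar and Rosenberg [1]. They characterized the NBS with minimum and peak rates, which extends proportional fairness [2]. Their main convergence result [1, Prop. 4.1] states that, for a fixed population, dual gradient projection with a step $\gamma<2/K$ drives the rates to the NBS. Here $K$ is an explicit network constant. Low and Lapsley [3] proved a related result for smooth utilities.

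Later work has concentrated on speed for a fixed population. Beck *et al.* [4] gave an accelerated dual method with local step sizes. Width-independent methods [5]–[7] reach additive error $\varepsilon$ in the objective in $\tilde O(n/\varepsilon)$ iterations [7]. These guarantees allow all $n$ rates to move many times after each event. For changing environments, Lin, Shroff and Srikant [8] proved stochastic stability without separation of time scales. Cheung, Hoefer and Nakhe [9] and Cole and Tao [10] bounded the distance to a drifting market equilibrium through a contracting potential. These results do not count the fluctuations of individual rates.

Such counts are the subject of dynamic fair division. Friedman, Psomas and Vardi [11] treated a single resource. Im, Moseley, Munagala and Pruhs [12] obtained, for arrivals and constant-factor fairness, $\Theta(\log^*n)$ changes per job for one weighted resource and $\Theta(\log n)$ for policies under which arrivals only lower shares. The NBS in a network lacks this monotonicity.

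We show that the iteration of [1], without modification, satisfies a variation inequality for every pattern of arrivals and departures. With equal budgets, no reservations, zero initial prices and a fixed stability margin, the bound depends only on the longest stay. It does not involve the topology, the capacities, the population size or the speed of convergence. We also construct networks in which the squared logarithm in the bound is attained. In these networks it cannot be avoided by any schedule that keeps every connection close to its exact share, even a centralized one that knows the future.

Several tools are borrowed. Comparing a trajectory with its own time shift is classical for monotone evolution equations [13]. The dyadic argument is that of Rademacher and Menshov, in the variational form of Lewko and Lewko [14]. The lower bound realizes an example of Menshov's type in a network, using a ternary analogue of Petermichl's dyadic shift [15].

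Section II sets up the model. Section III treats the exact NBS, and Section IV the distributed algorithm. The longer proofs are in the Appendix.

## II. BASIC FRAMEWORK

There are $L$ links with capacities $C_l$, and $N$ connections in all. Connection $i$ has a route $(a_{li})_l\in\{0,1\}^L$ with $N(i)\ge1$ links, a budget $B_i>0$, and minimum and peak rates $0\le \mathrm{MR}_i<\mathrm{PR}_i$. Put $R_i=\mathrm{PR}_i-\mathrm{MR}_i$.

Connection $i$ is present during an arbitrary interval $I_i$ of nonnegative integers, possibly infinite, called its *stay*. The population at time $k$ is $S_k=\{i:k\in I_i\}$. An endless sequence of arrivals is covered by applying our bounds to each initial segment. As in [1], the reservations must leave spare capacity:
$$c_l:=\min_k\Big(C_l-\sum_{i\in S_k}a_{li}\mathrm{MR}_i\Big)>0 .$$
We write $\log$ for the binary logarithm and set
$$\bar B=\max_k\sum_{i\in S_k}B_i,\qquad B_{\min}=\min_iB_i,\qquad n=\lceil \bar B/B_{\min}\rceil,\qquad T=\max_i|I_i| .$$
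An instance is *plain* if all $B_i=1$ and all $\mathrm{MR}_i=0$. Then $n$ is the largest population.

For link prices $\mu\ge0$, the route price is $s_i(\mu)=\sum_la_{li}\mu_l$. The demand at route price $s$ is
$$g_i(s)=\mathrm{MR}_i+z_i(s),\qquad z_i(s)=\min\{R_i,B_i/s\},\qquad z_i(0)=R_i .$$

The NBS $\bar x^k$ maximizes $\sum_{i\in S_k}B_i\ln(x_i-\mathrm{MR}_i)$ under the capacity and peak-rate constraints. By the Kuhn–Tucker conditions [1, Props. 3.1 and 5.1], a feasible $x$ is the NBS exactly when $x_i=g_i(s_i(\mu))$ for some $\mu\ge0$ that vanishes on unsaturated links. We fix one such price vector for each population and denote it by $\bar\mu^k$. Put $\bar z_i^k=\bar x_i^k-\mathrm{MR}_i$ and $\bar u_i^k=\ln\bar z_i^k$.

**Lemma 2.1.** Let $s,s'\ge0$, $z=z_i(s)$ and $z'=z_i(s')$. Then $sz\le B_i$, and
$$(z-z')(s'-s)\ \ge\ B_i\max\Big\{\frac{(z-z')^2}{R_i^2},\ \ln^2\frac z{z'}\Big\}. \tag{1}$$

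*Proof.* We have $B_i/z=\max\{s,B_i/R_i\}$. This gives the first claim, and also $|s-s'|\ge B_i|1/z-1/z'|$. The left side of (1) is thus at least $B_i(z-z')^2/(zz')$. Finally, $zz'\le R_i^2$ and $(z-z')^2/(zz')=4\sinh^2(\tfrac12\ln(z/z'))$. ∎

Intervals are called *nonoverlapping* if they share at most endpoints.

**Definition 2.1.** Let $u$ be a real sequence on a stay. Its *2-variation* $V(u)$ is the supremum of $(\sum_{[a,b]}(u^b-u^a)^2)^{1/2}$ over finite families of nonoverlapping intervals in the stay. Its *jump count* $J_\delta(u)$ is the supremum of the sizes of such families in which every interval has $|u^b-u^a|\ge\delta$.

Directly from the definition,
$$J_\delta(u)\le V(u)^2/\delta^2,\qquad J_{2\delta}(u+u')\le J_\delta(u)+J_\delta(u'). \tag{2}$$
A sequence converges exactly when all its jump counts are finite. A bound on jump counts is therefore a quantitative form of convergence.

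An *adjustment* is a change in the rate of a connection that is already present. Given targets $\mathrm{MR}_i+z_i^k$ and $0<\varepsilon<1$, a source can use the usual threshold rule, which we call the *holding rule*. On arrival it sets $r_i=\mathrm{MR}_i+\sqrt{1-\varepsilon}\,z_i^k$. It keeps this rate while
$$(1-\varepsilon)z_i^k\le r_i-\mathrm{MR}_i\le z_i^k,$$
and otherwise resets it by the same formula. Between consecutive settings $\ln z_i$ moves by at least $\varepsilon/2$. Hence the source makes at most $J_{\varepsilon/2}(\ln z_i)$ adjustments.

For sequences $u_i$ on the stays $I_i$ and a lag $h\ge1$, define
$$\Lambda_h(u)=\sum_{k\ge h}\ \sum_{i\in S_k\cap S_{k-h}}B_i\,(u_i^k-u_i^{k-h})^2 .$$

**Lemma 2.2.**

1) We have $\big(\sum_iB_iV(u_i)^2\big)^{1/2}\le\sqrt2\sum_{j\ge0}\big(2^{-j}\Lambda_{2^j}(u)\big)^{1/2}$.

2) Suppose that every finite family of nonoverlapping intervals satisfies
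$$\sum_{[a,b]}\ \sum_{i\in S_a\cap S_b}B_i\min\{1,(u_i^b-u_i^a)^2\}\le E. \tag{3}$$
Then $\sum_iB_iJ_\delta(u_i)\le4\delta^{-2}E\log^2(8n)$ for $0<\delta\le1$.

The proof is in the Appendix.

## III. MAINTAINING THE FAIR ALLOCATION

### A. The Centralized Problem

A schedule of rates $r^k$ is *$\varepsilon$-fair* if, at every time, it respects the capacities and
$$\mathrm{MR}_i+(1-\varepsilon)\bar z_i^k\le r_i^k\le \mathrm{PR}_i\qquad(i\in S_k).$$
This compares each connection with its exact share. Approximate optimality of the objective, or approximate Kuhn–Tucker conditions, are weaker requirements.

Let $P_i$ be an upper bound on $s_i(\bar\mu^k)$ for $k\in I_i$, and put
$$w_i=B_i+\mathrm{MR}_iP_i .$$
Thus $w_i$ is the budget plus the value of the reservation at the congestion price.

**Lemma 3.1.** For any times $a$ and $b$,
$$\sum_{i\in S_a\cap S_b}B_i(\bar u_i^a-\bar u_i^b)^2\le\sum_{i\in S_a\triangle S_b}w_i .$$

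*Proof.* Let $y^a,y^b$ be the vectors of link loads. Complementary slackness gives
$$\langle\bar\mu^a-\bar\mu^b,y^a-y^b\rangle=\langle\bar\mu^a,C-y^b\rangle+\langle\bar\mu^b,C-y^a\rangle\ge0 .$$
Expand the left side by connections. By (1), one present at both times contributes at most $-B_i(\bar u_i^a-\bar u_i^b)^2$. One present at only one of the times contributes at most its rate times its route price at that time, which is at most $w_i$. ∎

**Theorem 3.1.** Let $0<\varepsilon<1$ and $\psi(n,\varepsilon)=\min\{n,\ \varepsilon^{-2}\log^2(2+\varepsilon^2n)\}$.

1) The holding rule applied to the NBS is $\varepsilon$-fair. Its adjustments, each weighted by the budget of the connection concerned, total at most $32\,\varepsilon^{-2}\log^2(8n)\sum_iw_i$.

2) On plain instances it makes $O(N\psi(n,\varepsilon))$ adjustments.

3) For every $n\ge2$ and $\varepsilon\le1/1500$, there is a plain instance with at most $n$ simultaneous connections on which every $\varepsilon$-fair schedule makes $\Omega(N\psi(n,\varepsilon))$ adjustments.

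The implied constants are absolute. The proof is in the Appendix, and its third part uses the network below.

*Remark 3.1.* Neither term of $w_i$ can be dropped. Let $m$ plain connections with peak rate 1 share a link of capacity 1. A visitor with budget $m$, or one reserving half the link, forces all of them to adjust on every visit when $\varepsilon$ is small.

### B. An Extremal Network

Fix $\varepsilon\le1/1500$ and an integer $D\ge1$. Set
$$m=3^D,\qquad Z=6D\lfloor 1/(300\varepsilon)\rfloor,\qquad G=Z^2/12 .$$
Then $G$ is an integer, $Z\ge30D$, and $D/(60\varepsilon)\le Z\le D/(50\varepsilon)$.

Consider the ternary tree of words over $\{0,1,2\}$ of length at most $D$. Order its $m$ leaves lexicographically. For a leaf $j$, let $j_d$ be its prefix of length $d$. For a nonroot node $I$, let $I^\pm$ be the siblings obtained by adding $\pm1$ modulo 3 to its last digit. We write $j\in I$ if the leaf $j$ has prefix $I$. For a function $f$ on the leaves, $f_I$ is its mean over $j\in I$.

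Introduce $2m$ variables $v=(\xi(j),y(j))_j$ and the equations
$$\sum_jy(j)=0,\qquad \sum_{j\in I}y(j)-\sum_{j\in I^+}y(j)+\sum_{j\in I}\xi(j)-\sum_{j\in I^-}\xi(j)=0\quad(I\ne\emptyset).$$
Write these as $Mv=0$, with the first row indexed by the root $\emptyset$. The entries of $M$ lie in $\{0,\pm1\}$.

Every connection has budget 1, minimum rate 0 and peak rate 1. For each variable $p$ there are two groups, $(p,+)$ and $(p,-)$, of $G$ permanent connections each. For each leaf $j$ there is a route used by at most one *visitor* at a time. There are three kinds of links.

- For each variable $p$, a *pair link* of capacity $2Z$ carries both groups of $p$.
- For each leaf $j$, a *visitor link* of capacity $Z-2$ carries visitor $j$ and the group $(\xi(j),-)$.
- For each row $I$ and sign $\omega=\pm1$, a *row link* carries the groups $(p,-\omega M_{Ip})$ with $M_{Ip}\ne0$. Its capacity is $Z$ times the number of these groups.

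For a leaf $t$, *state $t$* is the population in which the visitors $j<t$ are present.

**Proposition 3.1.** In state $t$, let $\chi(j)=\mathbf 1[j<t]$ and
$$\xi(j)=2+\chi(j),\qquad y(j)=\sum_{d=1}^D\big(\chi_{j_d^-}-\chi_{j_{d-1}}\big). \tag{4}$$
The NBS gives rate 1 to each visitor and rate $(Z\pm v_p)/G$ to each member of $(p,\pm)$. For at least $m/11$ leaves $t$, state $t$ has $y(t)\ge D/12$.

The proof is in the Appendix. In the first state $y=0$. Thus fewer than $m$ arrivals move a constant fraction of the $4mG$ permanent connections by more than $\varepsilon$ in relative terms, and $G$ is of order $D^2/\varepsilon^2$.

## IV. THE DISTRIBUTED ALGORITHM

### A. The Price Iteration

Starting from any $\mu^0\ge0$, run
$$x_i^k=g_i(s_i(\mu^k)),\qquad \mu_l^{k+1}=\max\Big\{0,\ \mu_l^k+\gamma_l\Big(\sum_{i\in S_k}a_{li}x_i^k-C_l\Big)\Big\}. \tag{5}$$
This is the iteration of [1], with budgets and a step $\gamma_l>0$ for each link. Nothing is restarted when the population changes. We assume that, for some $\kappa<2$, all $k$ and all real $\zeta_i$,
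$$\sum_l\gamma_l\Big(\sum_{i\in S_k}a_{li}\zeta_i\Big)^2\le\kappa\sum_{i\in S_k}\frac{B_i\zeta_i^2}{R_i^2}. \tag{6}$$
Put $\sigma=2-\kappa$.

By Cauchy–Schwarz, (6) follows from the hypothesis of [1], namely unit budgets and a common step $\gamma<2/K$ with $K=\sqrt L\sum_iR_i^2N(i)$. One may take $\kappa=\gamma K/\sqrt L$. It also follows from the local condition $\gamma_l\sum_{i\in S_k}a_{li}N(i)R_i^2/B_i\le\kappa$, which is of the kind used in [4].

Let $u_i^k=\ln(x_i^k-\mathrm{MR}_i)$. From now on, take $P_i$ to be the supremum of $s_i(\bar\mu^k)$, $s_i(\mu^k)$ and $s_i(\mu^{k+1})$ over $k\in I_i$. We shall see that all link prices are at most $\hat\mu_l=\max\{\mu_l^0,3\bar B/c_l\}$, so $P_i\le s_i(\hat\mu)$. Define
$$W=\sum_lC_l\mu_l^0+\sum_iw_i,\qquad \tau=\max\Big\{1,\sum_l\frac{\hat\mu_l^2}{\gamma_lB_{\min}}\Big\},\qquad \theta=\max\Big\{1,\max_i\frac{R_is_i(\hat\mu)}{B_i}\Big\}.$$
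On a plain instance with $\mu^0=0$, we have $W=N$.

**Theorem 4.1 (main result).** Assume (6). For every pattern of arrivals and departures, the following hold.

1) The rates of the connections that never leave converge to the NBS of those connections.

2) If $T<\infty$, then
$$\sum_iB_iV(u_i)^2\le128\,\sigma^{-2}\,W\lceil\log T\rceil^2. \tag{7}$$

3) Whether or not $T$ is finite, for $0<\varepsilon\le1$ and an absolute constant $c$,
$$\sum_iB_iJ_\varepsilon(u_i)\le\frac{c\,W}{\sigma^2\varepsilon^2}\min\big\{\log^2(2T),\ \log^2(2n\tau),\ \log^2(2n)\log(2\theta)\big\}. \tag{8}$$

Part 1 contains [1, Prop. 4.1] and follows by a standard argument. Parts 2 and 3 are the strengthening.

*Remark 4.1.* Take a plain instance with $\mu^0=0$ and $\kappa\le1$, in which no peak rate exceeds a capacity on its route. Then $\theta\le3nL$. Over the entire infinite run, the holding rule makes $O(\varepsilon^{-2}\log^2(2n)\log(2nL))$ adjustments per connection on average. This holds however small the steps are and however slowly the iteration converges.

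*Remark 4.2.* For a fixed population, the minimum rates can be subtracted from the capacities without changing the prices in (5). In the setting of [1], the theorem therefore holds with $W=N+\sum_lc_l\mu_l^0$.

**Theorem 4.2.** Let $\varepsilon\le1/4500$ and $T\ge\varepsilon^{-40}$. There is a plain instance with stays of length at most $T$ on which the holding rule, applied to (5), makes $\Omega(N\varepsilon^{-2}\log^2T)$ adjustments. In this instance $\mu^0=0$, $\kappa=1$, $n\tau\le T$, and the common step satisfies $\gamma\le1/K$ for every population.

In view of (2), inequality (7) and the first two bounds in (8) are sharp up to a constant factor for fixed $\sigma$. Both theorems are proved in the Appendix.

### B. Feedback Delays

In a network, prices and rates take time to travel. Let $b_{li},f_{li}\ge0$ be fixed integer backward and forward delays, with $b_{li}+f_{li}+1\le d_i$. Suppose source $i$ uses the route price $\sum_la_{li}\mu_l^{k-b_{li}}$, and link $l$ measures the load $\sum_ia_{li}x_i^{k-f_{li}}$. Here $x_i^k=0$ outside $I_i$, and $\mu^k=0$ for $k\le0$.

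**Proposition 4.1.** Let $T<\infty$. Suppose that, for every link $l$ and integer $k$,
$$\gamma_l\sum_i a_{li}N(i)\,d_i^2R_i^2/B_i\le\kappa<2,$$
where the sum is over connections present at some time within $d_i$ of $k$. Then (7) holds for the delayed iteration, with $P_i=\max_{k\in I_i}\sum_la_{li}\mu_l^{k+f_{li}+1}$.

## V. CONCLUSION

For bounded stays, the fluctuation of the price iteration of [1] is bounded by the total value of budgets, reservations and initial prices, times a squared logarithm. No separation of time scales is needed. A squared logarithm is also the worst-case cost, for any method, of keeping every connection near its exact Nash share.

Our bounds are averages over connections. They count rate changes rather than price messages, and, as in [1], the iterates may overload links during transients. We do not know whether the factor $\log(2\theta)$ in (8) is needed in full.

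## APPENDIX

### A. Proof of Lemma 2.2

Fix a grid origin $t$, and call $[t+p2^j,t+(p+1)2^j]$, $p\in\mathbb Z$, an interval of level $j$. An integer interval of length less than $2^\ell$ is the union of its maximal grid subintervals. There are at most two of these at each level $j<\ell$.

Let $\rho$ be a metric on $\mathbb R$. Give each connection a finite family of nonoverlapping intervals in its stay, all of length less than $2^\ell$. The triangle and Minkowski inequalities give
$$\Big(\sum_iB_i\sum_{[a,b]\text{ of }i}\rho(u_i^a,u_i^b)^2\Big)^{1/2}\le\sqrt2\sum_{j<\ell}\Big(\sum_{[a,b]\text{ of level }j}\ \sum_{i\in S_a\cap S_b}B_i\,\rho(u_i^a,u_i^b)^2\Big)^{1/2}. \tag{9}$$

1) Take the usual metric and average over $t=0,\dots,2^\ell-1$. A given interval of length $2^j$ belongs to a fraction $2^{-j}$ of the grids. Concavity of the square root gives the claim.

2) Choose for each connection a finite family of nonoverlapping jumps of size at least $\delta$. Let $J$ be their budget-weighted number. Mark all their endpoints, and let $X\le2J/B_{\min}$ be the number of marked times. Split the marked times into consecutive blocks of $q\ge2$, the last possibly shorter.

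Consider the jumps that lie within one block. Apply (9) to each block, indexed by rank, with $\rho(u,u')=\min\{1,|u-u'|\}$ and $\ell=\lceil\log q\rceil$. Square, apply Cauchy–Schwarz over the levels, sum over the blocks, and use (3) at each level. These jumps have total weight at most $2\delta^{-2}E\ell^2$.

Each gap between consecutive blocks is crossed by at most one jump per connection, and the connections concerned are present together. Hence
$$J\le2\delta^{-2}E\lceil\log q\rceil^2+\bar BX/q. \tag{10}$$
For $q=4n$, the last term is at most $J/2$. ∎

### B. Proof of Proposition 3.1

*Feasibility.* The $d$th term of (4) has mean zero below each node of depth $d-1$. So $y_\emptyset=0$, and for a node $I$ with parent $P$,
$$y_I-y_P=\chi_{I^-}-\chi_P\in[-1,1]. \tag{11}$$
It follows that $|y|\le D$ and $y_I-y_{I^+}=\xi_{I^-}-\xi_I$. Thus $Mv=0$, and the stated rates saturate every link. The rates of the permanent connections lie in $(0,1)$.

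It remains to find nonnegative link prices under which each visitor's route price is at most 1, and the route price of $(p,\pm)$ is $G/(Z\pm v_p)$. Put
$$F(v)=\frac G{Z-v}-\frac G{Z+v}=\frac{v}{6(1-v^2/Z^2)}.$$
On $|v|\le Z/10$, which contains all the arguments used below, $0<F'\le1/5$ and $|F''|\le1/(6Z)$. Let $f(j)=F(y(j))$.

*An estimate for $f$.* Choose a leaf $j$ uniformly below a node $I$ of depth $d_0$. The $d$th term of (4) vanishes unless $j_{d-1}$ is a prefix of $t$. So the probability that more than $r$ terms with $d>d_0$ are nonzero is at most $3^{-r}$. Therefore
$$\mathbb E\,(y(j)-y_I)^2\le\sum_{r\ge0}(2r+1)3^{-r}=3 .$$
Taylor's formula gives $|f_I-F(y_I)|\le1/(4Z)$. With (11), a second application gives
$$\big|f_I-f_P-F'(y_P)(y_I-y_P)\big|\le1/Z. \tag{12}$$

Define $H(j)=\sum_{d=1}^D(f_{j_d^+}-f_{j_{d-1}})$. By (11) and (12), $H(j)$ is within $D/Z$ of
$$\sum_{d=1}^D\alpha_{d-1}(\chi_{j_d}-\chi_{j_{d-1}})=\alpha_{D-1}\chi(j)-\alpha_0\chi_\emptyset-\sum_{d=1}^{D-1}(\alpha_d-\alpha_{d-1})\chi_{j_d},$$
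where $\alpha_d=F'(y_{j_d})$. Since $0\le\chi\le1$ and $|\alpha_d-\alpha_{d-1}|\le1/(6Z)$,
$$|H(j)|\le\frac15+\frac{7D}{6Z}<\frac13. \tag{13}$$

*Row links.* Put $\lambda_\emptyset=f_\emptyset$, and $\lambda_I=(f_I-f_{I^+})/3$ for nonroot $I$. Since $f_P$ is the mean over the three children of $P$,
$$\lambda_I-\lambda_{I^-}=f_I-f_P,\qquad\lambda_I-\lambda_{I^+}=-(f_{I^+}-f_P).$$
Summing along the path to $j$ gives
$$(M^{\mathsf T}\lambda)_{y(j)}=f(j),\qquad(M^{\mathsf T}\lambda)_{\xi(j)}=-H(j).$$
Give the row link $(I,\omega)$ the price $\max\{0,\omega\lambda_I\}$. The row-link prices on the route of $(p,-)$ then exceed those on the route of $(p,+)$ by exactly $(M^{\mathsf T}\lambda)_p$.

*Visitor links.* Give visitor link $j$ the price $F(\xi(j))+H(j)$. Since $1/3\le F(\xi(j))\le2/3$, this price lies in $[0,1]$ by (13). For every variable $p$, the route price of $(p,-)$ now exceeds that of $(p,+)$ by $F(v_p)$.

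*Pair links.* We have $|\lambda_\emptyset|\le D/5$, and (12) gives $|\lambda_I|\le\frac23(\frac15+\frac1Z)\le\frac15$ for nonroot $I$. Each variable occurs in $2D$ nonroot rows. So the prices assigned so far to the route of $(p,+)$ total at most $3D/5$, whereas $G/(Z+v_p)\ge Z/14>2D$. A positive price on the pair link brings this route price to $G/(Z+v_p)$. That of $(p,-)$ is then $G/(Z-v_p)$. The Kuhn–Tucker conditions hold.

*Large values.* Choose $t$ uniformly, and evaluate $y(t)$ in state $t$. The term $\chi_{t_d^-}$ equals 1 if the $d$th digit of $t$ is 1 or 2, and equals 0 otherwise. Its mean is $2/3$. The term $\chi_{t_{d-1}}$ is the fraction of leaves below $t_{d-1}$ that precede $t$, and its mean is less than $1/2$. Thus $y(t)$ has mean at least $D/6$. Since $y(t)\le D$, it is at least $D/12$ with probability at least $1/11$. ∎

### C. Proof of Theorem 3.1

1) The held rates never exceed the NBS, so they are feasible. In a family of nonoverlapping intervals, each connection belongs to at most two of the sets $S_a\triangle S_b$. By Lemma 3.1, $\bar u$ satisfies (3) with $E=2\sum_iw_i$. Apply Lemma 2.2 with $\delta=\varepsilon/2$.

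2) There are at most $2N$ periods of constant nonempty population. Adjustments occur only at their beginnings, which gives the bound $2nN$. The endpoints of all jumps of $\bar u$ can also be moved to these beginnings. Now use (10) with $X\le2N$, $E=2N$, $\delta=\varepsilon/2$ and $q=\lceil\varepsilon^2n\rceil+1$.

3) Use the network of Section III-B. In one *cycle*, visitors arrive one at a time so that all states occur in order, and then leave one at a time.

Fix a leaf $t$ for which state $t$ has $y(t)\ge D/12$. At the start of the cycle, every member of the two groups of the variable $y(t)$ must receive at least $(1-\varepsilon)Z/G$. By the pair link, their surpluses above this level total at most $2\varepsilon Z$. A member of $(y(t),+)$ that does not adjust during the cycle needs a surplus of at least $(1-\varepsilon)D/(12G)$. The number of such members is therefore at most
$$\frac{24\,\varepsilon ZG}{(1-\varepsilon)D}\le\frac G2 .$$
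So each cycle forces at least $mG/22$ adjustments.

Run $4G$ cycles with fresh visitors. Then $N\le8mG$, and the number of adjustments is at least
$$NG/44=\Omega(ND^2/\varepsilon^2). \tag{14}$$
The population never exceeds $5mG\le3^DD^2/(6000\varepsilon^2)$.

If $\varepsilon^2n\ge1$, take the largest $D$ for which this last bound is at most $n$. Then $D=\Omega(\log(2+\varepsilon^2n))$, as required.

If $\varepsilon^2n<1$ and $n\ge1500^2$, use the construction for $\varepsilon'=n^{-1/2}$. An $\varepsilon$-fair schedule is $\varepsilon'$-fair, so it makes $\Omega(Nn)$ adjustments.

For smaller $n$, a constant bound suffices. A second connection joining a first on a unit link, both with peak rate 1, forces one adjustment. ∎

### D. Proof of Theorem 4.1

We use the dual pair of norms $\|\mu\|^2=\sum_l\mu_l^2/\gamma_l$ and $\|\eta\|_*^2=\sum_l\gamma_l\eta_l^2$. Brackets $\langle\cdot,\cdot\rangle$ denote the ordinary scalar product. Put
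$$\Psi_i(s)=\int_0^sg_i(t)\,dt,\qquad \phi_k(\mu)=\langle C,\mu\rangle-\sum_{i\in S_k}\Psi_i(s_i(\mu)).$$
The function $\phi_k$ is convex, and (5) is a projected gradient step on it in the norm $\|\cdot\|$. By (1) and (6),
$$\|\nabla \phi_k(\mu)-\nabla \phi_k(\mu')\|_*^2\le\kappa\,\langle\nabla \phi_k(\mu)-\nabla \phi_k(\mu'),\mu-\mu'\rangle. \tag{15}$$
In particular, $\nabla\phi_k$ is $\kappa$-Lipschitz.

**Lemma A.1.** We have $\mu^k,\bar\mu^k\le\hat\mu$ for all $k$. Over any period of constant population,
$$\sum_k\sum_{i\in S_k}B_i(u_i^k-\bar u_i^k)^2\le\tau B_{\min}/\sigma. \tag{16}$$

*Proof.* Let $Y$ be the load on link $l$ beyond the reservations. At prices $\mu$ we have $\mu_lY\le\bar B$. A saturated link has $Y\ge c_l$, so $\bar\mu_l^k\le\bar B/c_l$.

In (5), the price rises only if $Y>c_l$, and then $\mu_l^k<\bar B/c_l$. By (6), the rise is at most $\gamma_lY\le\gamma_lY^2/c_l\le2\bar B/c_l$. This proves the first claim.

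Within a period, $\bar\mu$ is a fixed point of (5). Put $Q=\langle\nabla \phi_k(\mu^k)-\nabla \phi_k(\bar\mu),\mu^k-\bar\mu\rangle$. Nonexpansiveness of the projection and (15) give
$$\|\mu^{k+1}-\bar\mu\|^2\le\|\mu^k-\bar\mu\|^2-\sigma Q .$$
Sum over the period, and use (1) and $\|\mu^k-\bar\mu\|^2\le\tau B_{\min}$. ∎

The next lemma is the central estimate.

**Lemma A.2.** For every $h\ge1$, $\Lambda_h(u)\le64\,hW/\sigma^2$.

*Proof.* Extend the run to negative times by $\mu^k=\mu^0$. At these times, let each link $l$ carry a single fictitious connection with reserved rate $C_l$, no elastic part, and weight $w=C_l\mu_l^0$. The price recursion then holds for all integers $k$, and the weights of all connections sum to $W$.

For $k\ge0$, put $\delta^k=\mu^k-\mu^{k-h}$, and let $\eta$ be the load vector at time $k$ minus that at time $k-h$. Firm nonexpansiveness of the projection gives
$$\tfrac12\big(\|\delta^{k+1}\|^2-\|\delta^k\|^2+\|\delta^{k+1}-\delta^k\|^2\big)\le\langle\delta^{k+1},\eta\rangle. \tag{17}$$

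Let $\Delta=S_k\triangle S_{k-h}$, and split $\eta=\eta_1+\eta_2+\eta_3$. The part $\eta_1$ comes from $S_k\cap S_{k-h}$, the part $\eta_2$ from the elastic rates of $\Delta$, and the part $\eta_3$ from the reservations of $\Delta$. Put $Q_k=-\langle\delta^k,\eta_1\rangle$. By (1) and (6),
$$\Lambda_h(u)\le\sum_{k\ge0}Q_k,\qquad\|\eta_1\|_*^2\le\kappa Q_k .$$
Since prices are nonnegative,
$$\langle\delta^k,\eta_2\rangle\le\sum_\Delta B_i,\qquad\langle\delta^{k+1},\eta_3\rangle\le\sum_\Delta \mathrm{MR}_iP_i .$$

The vector $\eta_2$ is a difference of two nonnegative vectors, one from each population. Dropping the cross term and applying (6) to each gives $\|\eta_2\|_*^2\le2\sum_\Delta B_i$. Hence
$$\|\eta_1+\eta_2\|_*^2\le(1+\tfrac\sigma4)\kappa Q_k+2(1+\tfrac4\sigma)\sum_\Delta B_i ,\qquad (1+\tfrac\sigma4)\kappa\le2-\tfrac\sigma2 .$$
Also,
$$\langle\delta^{k+1}-\delta^k,\eta_1+\eta_2\rangle\le\tfrac12\|\delta^{k+1}-\delta^k\|^2+\tfrac12\|\eta_1+\eta_2\|_*^2 .$$
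Inserting these bounds in (17), and using $\sigma\le2$, we obtain
$$\frac\sigma4Q_k\le\frac12\big(\|\delta^k\|^2-\|\delta^{k+1}\|^2\big)+\frac8\sigma\sum_\Delta w_i .$$
Sum over $k\ge0$. We have $\delta^0=0$, and each connection lies in $\Delta$ for at most $2h$ values of $k$. ∎

**Lemma A.3.** The sequences $u_i$ satisfy (3) with $E=192\,W(1+\ln\theta)/\sigma$.

*Proof.* Let $v_i=\Psi_i(P_i)$. Integration gives $v_i\le w_i(1+\ln\theta)$. Put $W'=W(1+\ln\theta)$ and
$$e_k=\phi_k(\mu^k)-\phi_k(\mu^{k+1}),\qquad\ell_k=\|\mu^{k+1}-\mu^k\| .$$
The descent lemma gives $e_k\ge\sigma\ell_k^2/2$. Telescoping the term of each connection over its own stay gives $\sum_ke_k\le\langle C,\mu^0\rangle+\sum_iv_i\le W'$.

Fix $a<b$, and put $e=\sum_{a\le k<b}e_k$. Let $U$ be the sum of $v_i$ over the connections present at some but not all times of $[a,b]$. Choose $j\in[a,b-1]$ minimizing $\ell_j$. Let $p=\mu^{j+1}$, and let $\nu$ be either $\mu^a$ or $\mu^b$.

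The projection inequality gives $\langle\nabla \phi_j(\mu^j),\nu-p\rangle\ge-\ell_j\|\nu-p\|$. By the Lipschitz bound and the choice of $j$,
$$-\langle\nabla \phi_j(p),\nu-p\rangle\le3\ell_j\|\nu-p\|\le3\sum_{a\le k<b}\ell_k^2\le6e/\sigma .$$

Define $\phi^\circ$ like $\phi_k$, but for the population $S_a\cap S_b$. Telescoping between the times of $\nu$ and $p$ gives $|\phi^\circ(\nu)-\phi^\circ(p)|\le e+U$. Hence $\phi_j(\nu)-\phi_j(p)\le e+2U$, and
$$\phi_j(\nu)-\phi_j(p)-\langle\nabla \phi_j(p),\nu-p\rangle\le2U+8e/\sigma. \tag{18}$$

The left side of (18) equals
$$\sum_{i\in S_j}\int_{s_i(p)}^{s_i(\nu)}\big(g_i(s_i(p))-g_i(t)\big)\,dt .$$
Each integral is nonnegative. It can only decrease when both limits are replaced by their maxima with $B_i/R_i$. It then equals $B_i(\exp(\beta)-1-\beta)$, where $\beta=\ln z_i(s_i(p))-\ln z_i(s_i(\nu))$. This is at least $B_i\min\{1,\beta^2\}/3$.

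Use (18) for both choices of $\nu$, together with the triangle inequality. This gives
$$\sum_{i\in S_a\cap S_b}B_i\min\{1,(u_i^b-u_i^a)^2\}\le12\,(2U+8e/\sigma).$$
Over nonoverlapping intervals, the quantities $U$ sum to at most $2W'$ and the quantities $e$ to at most $W'$. Finally, $48+96/\sigma\le192/\sigma$. ∎

*Completion of the proof.* Part 1 follows from (16), applied to the final period.

For part 2, note that $\Lambda_h(u)=0$ when $h\ge T$. Thus only $\lceil\log T\rceil$ terms remain in the first part of Lemma 2.2. By Lemma A.2, each is at most $8\sqrt W/\sigma$. This proves (7), and with (2) the first bound in (8).

The third bound in (8) follows from Lemma A.3 and the second part of Lemma 2.2.

For the second bound, write $u=\bar u+\tilde u$. Lemma 3.1 gives $\Lambda_h(\bar u)\le2hW$, so $\Lambda_h(\tilde u)\le144\,hW/\sigma^2$. There are at most $2N\le2W/B_{\min}$ periods with nonempty population, so (16) also gives
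$$\Lambda_h(\tilde u)\le4\sum_k\sum_{i\in S_k}B_i(\tilde u_i^k)^2\le8\tau W/\sigma .$$
Hence $\Lambda_h(\tilde u)\le144\,\sigma^{-2}W\min\{h,\tau\}$. The first part of Lemma 2.2 now yields
$$\sum_iB_iV(\tilde u_i)^2=O(\sigma^{-2}W\log^2(2\tau)).$$
The jumps of $\bar u$ were bounded in the proof of Theorem 3.1. Combine the two bounds by (2). ∎

### E. Proof of Theorem 4.2

Use the network of Section III-B with $3\varepsilon$ in place of $\varepsilon$, and with $D=\lfloor\log T/(14\log9)\rfloor\ge1$. Put $\nu=5mG$, so that $\nu\le9^D/\varepsilon^2$.

The population and the number of links are both at most $\nu$. All peak rates equal 1, and all capacities exceed 3. Thus $K\le\nu^{5/2}$ and $\hat\mu_l\le\nu$. With $\gamma=\nu^{-3}$, condition (6) holds with $\kappa=1$, and $\tau\le\nu^6$.

Run the $4G$ cycles from the proof of Theorem 3.1, keeping each population for $\lceil\nu^6/\varepsilon^2\rceil$ iterations. Then let all connections leave. The run lasts at most
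$$4\nu^7/\varepsilon^2\le9^{7D}\cdot4\varepsilon^{-16}\le T$$
iterations, and $n\tau\le\nu^7\le T$.

By (16), each period contains a time at which $|u_i^k-\bar u_i^k|\le\varepsilon$ for all $i\in S_k$. At these times the held rates, multiplied by $\exp(-\varepsilon)$, lie between $(1-3\varepsilon)\bar z_i^k$ and $\bar z_i^k$. They form a $3\varepsilon$-fair schedule for the sequence of populations. By (14), the held rates change $\Omega(ND^2/\varepsilon^2)$ times. ∎

### F. Proof of Proposition 4.1

It suffices to prove the bound of Lemma A.2 for the delayed iteration. Inequality (17) remains valid when $\eta=\eta^k$ is the difference of the measured loads. This difference vanishes for large $k$. With $\pi^k=\delta^{k+1}-\delta^k$, summation gives
$$\tfrac12\sum_k\|\pi^k\|^2\le\sum_{i,k}(x_i^k-x_i^{k-h})\sum_la_{li}\delta_l^{k+f_{li}+1}. \tag{19}$$
The reservations contribute at most $2h\sum_i\mathrm{MR}_iP_i$ to the right side.

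Let $\zeta_i^k$ be the elastic part of $x_i^k-x_i^{k-h}$. Its contribution is
$$\sum_{i,k}\zeta_i^k\sum_la_{li}\delta_l^{k-b_{li}}+\sum_r\langle\pi^r,(\mathcal D\zeta)^r\rangle,\qquad(\mathcal D\zeta)_l^r=\sum_ia_{li}\sum_{k=r-f_{li}}^{r+b_{li}}\zeta_i^k .$$
In the first sum, let $-Q$ be the total of the terms with $k,k-h\in I_i$. By (1), $Q\ge\Lambda_h(u)$. The remaining terms total at most $2h\sum_iB_i$.

Each window in $\mathcal D$ contains at most $d_i$ times, and each pair $(i,k)$ occurs for at most $N(i)d_i$ pairs $(l,r)$. Cauchy–Schwarz and the hypothesis therefore give
$$\sum_r\|(\mathcal D\zeta')^r\|_*^2\le\kappa\sum_{i,k}B_i(\zeta_i'^{\,k})^2/R_i^2$$
for every $\zeta'$ supported on the stays, or on the stays shifted by $h$.

Split $\zeta$ according to whether $i$ is present at both times, only at $k$, or only at $k-h$. Since $\mathcal D$ has nonnegative entries, the estimate used for $\eta_1+\eta_2$ in Lemma A.2 gives
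$$\sum_r\|(\mathcal D\zeta)^r\|_*^2\le(2-\tfrac\sigma2)Q+4h(1+\tfrac4\sigma)\sum_iB_i .$$
Young's inequality cancels the left side of (19) and leaves $\sigma Q/4\le16hW/\sigma$. Thus $\Lambda_h(u)\le64hW/\sigma^2$, and (7) follows as before. ∎
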